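# Concentration Inequalities for Kernel Density Estimators under Arbitrarily Slow Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove non-asymptotic concentration inequalities for kernel estimators of a bounded, compactly supported multivariate density, with a Lipschitz, compactly supported kernel. The sample is stationary and uniformly mixing, and no rate is imposed on the mixing coefficients $\phi_j$. The inequalities cover the uniform norm, all $L^r$ norms, integrals of bounded functions and, for non-negative kernels, the first Wasserstein distance. For polynomially decreasing bandwidths, the $L^r$ bound has the iid order whenever $r<\infty$, however slow the mixing. For the uniform norm there is a threshold. Over Hölder classes, the iid minimax rate survives if $\phi_j\le a\log\log j/\sqrt{\log j}$ for large $j$ with $a$ small. When $a$ is large, no estimator attains that rate uniformly over all such processes. Beyond the threshold we bound the minimax risk from both sides.

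**Keywords:** Concentration Inequalities, Kernel Density Estimation, Uniform Mixing, Critical Mixing Rate, Minimax Lower Bounds, Wasserstein Distance.

## 1 Introduction

This note studies how much uniform (phi-) mixing a kernel density estimator needs in order to concentrate as it does under independence. Our starting point is Theorem 1 of Arvanitis [1], which extends the iid inequality of Vogel and Schettler [16]. For $T$ observations in $\mathbb R^n$, bandwidth $b$ and a twice continuously differentiable density, it bounds the uniform error, with probability at least $1-e^{-z}$, by a constant times

$$\frac{\sqrt z}{\sqrt T\,b^n}+b^2,\qquad\text{provided that }\sum_j\sqrt{\phi_j}<\infty. \tag{1}$$

It then deduces bounds for the Wasserstein distance and for integrals of bounded functions.

In the iid case the stochastic error has the smaller order $\sqrt{\log(1/b)/(Tb^n)}$ (see Giné and Guillou [5]). Under the condition in (1), this order can already be reached through the inequalities of Samson [14]. Uniform consistency under phi-mixing is studied by Peligrad [13], and rates under other polynomial or geometric mixing conditions by Hansen [8] and Hang et al. [7]. Dedecker et al. [4] treat moderate deviations of bounded sums when $\sum_j\phi_j/\sqrt j<\infty$.

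The weakest conditions we know of for the iid density rates are those of Zhao and Lin [17], for univariate rho-mixing sequences. They state the almost sure uniform rate when $\rho(1)\le1/4$ and $\sum_i\rho(2^i)<\infty$, and the $L^r$ rate, $r\ge2$, when $\sum_i\rho^{2/r}(2^i)<\infty$. Their setting includes processes that are not phi-mixing. For phi-mixing processes, the inequality $\rho\le2\sqrt\phi$ gives the first summability condition when $\phi_j=O((\log j)^{-2-\delta})$ for some $\delta>0$.

We remove the rate condition from all three parts of the theorem of [1], and we locate the point at which slow mixing starts to matter. For polynomially decreasing bandwidths and finite $r$, it never affects the order of the $L^r$ bound. For the uniform risk over Hölder classes, the critical order of $\phi_j$ is $\log\log j/\sqrt{\log j}$, and a minimax lower bound shows that this order cannot be improved. The explanation is that slow mixing can inflate the variance of the estimator, but only at very few locations.

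Section 2 gives the concentration inequalities and Section 3 the minimax bounds. All proofs are in Section 4.

## 2 Concentration Inequalities without a Mixing Rate

Given the sample $(x_t)_{t=1,\dots,T}$, the density $f$ of $x_0$ is estimated by

$$\hat f_b(y):=\frac1{Tb^n}\sum_{t=1}^T\mathcal K\Big(\frac{x_t-y}{b}\Big).$$

With $\mathcal F_u:=\sigma(x_t:t\le u)$, the mixing coefficients are

$$\phi_j:=\sup\big\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\mathcal F_0,\ \mathbb P(A)>0,\ B\in\sigma(x_t:t\ge j)\big\}.$$

**Assumption 1.** *(i) The $\mathbb R^n$-valued process $(x_t)_{t\in\mathbb Z}$ is strictly stationary, and $\phi_m\le1/100$ for some integer $m\ge1$. (ii) $\mathcal K$ is Lipschitz, vanishes outside $[-1,1]^n$ and integrates to one. (iii) $f$ is bounded and has compact support $\mathcal X$.*

Every stationary phi-mixing process satisfies (i). Any compactly supported kernel can be rescaled to meet the support condition in (ii), and signed kernels are allowed. Nothing is assumed about joint densities.

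Write $\phi(q):=\phi_{\lceil q\rceil}$ for real $q\ge1$, and set

$$\Gamma_T(q):=1+\sum_{j=1}^{\lfloor\log_2T\rfloor}\frac{\phi(2^jq)}{\sqrt j}\ \le\ 1+2\phi(q)\sqrt{\log_2T}. \tag{2}$$

Below, $\|\cdot\|_r$ is the norm of $L^r(\mathbb R^n)$, $B_r:=\|\mathbb E\hat f_b-f\|_r$ is the bias, and $\mathcal W$ is the first Wasserstein distance.

**Theorem 1** (Concentration Inequalities). *Let Assumption 1 hold. There is a constant $C$, depending only on $n$, $\mathcal K$ and upper bounds for $\|f\|_\infty$ and $\operatorname{diam}(\mathcal X)$, such that the following hold for all $T\ge1$, $b\in(0,1]$ and $z\ge1$, with $\Lambda_{T,b}:=\exp\big(C\,\Gamma_T(b^{-n/2})\big)$.*

**A.** *For $1\le r\le\infty$ and $\ell:=\min\{r,\log(e/b)\}$,*

$$\mathbb P\big(\|\hat f_b-f\|_r>B_r+\beta_r\big)\le e^{-z},\qquad \beta_r:=C\sqrt{\frac{m\,(\ell+z+z\,\Lambda_{T,b}\,b^{2n/r})}{Tb^n}}+\frac{Cm(\ell+z)}{Tb^n}. \tag{3}$$

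**B.** *Let $\mathcal K\ge0$, and let $F_T$ and $F$ be the distributions with densities $\hat f_b$ and $f$. With probability at least $1-e^{-z}$,*

$$\mathcal W(F_T,F)\le CB_1+C\sqrt{\frac{mz}T}\Big(\sqrt{\Lambda_{T,1}}+\int_b^1h^{-n/2}dh\Big)+\frac{Cmz}T\Big(1+\int_b^1h^{-n}dh\Big). \tag{4}$$

**C.** *With probability at least $1-e^{-z}$, simultaneously for all bounded measurable $g$,*

$$\Big|\int g\hat f_b-\int gf\Big|\le\|g\|_\infty(B_1+\beta_1). \tag{5}$$

If $f$ is Hölder of order $s$ on $\mathbb R^n$ and the moments of $\mathcal K$ of orders $1,\dots,\lceil s\rceil-1$ vanish, then Taylor's formula gives $B_r=O(b^s)$.

Whenever $\Lambda_{T,b}\,b^{2n/r}$ is bounded, the radius in (3) takes the iid form

$$\beta_r=O\Big(\sqrt{\frac{\ell+z}{Tb^n}}+\frac{\ell+z}{Tb^n}\Big). \tag{6}$$

By (2), this happens in each of the following cases, where $\delta>0$ is fixed.

1. The series $\sum_j\phi(2^j)/\sqrt j$ converges, and $r$ and $b$ are arbitrary. This covers the mixing condition of [1]. For $s=2$ it replaces the best rate $T^{-1/(n+2)}$ available from (1) by $(\log T/T)^{2/(n+4)}$.
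2. $r<\infty$ and $b\le T^{-\delta}$, with no condition on the mixing rate.
3. $r=\infty$, $b\le T^{-\delta}$ and $\phi_j=O((\log j)^{-1/2})$. If also $Tb^n\ge\log T$, then $z=2\log T$ and the Borel–Cantelli lemma give the almost sure iid rate.

For the expected uniform error even less is needed, because $\Lambda_{T,b}$ is added to $\log(e/b)$ in (3) and does not multiply it. The next section exploits this.

For $n\ge3$, $T^{-1/n}\le b\le T^{-\delta}$ and fixed $z$, the stochastic part of (4) is $O(b^{1-n/2}/\sqrt T)$ at any mixing rate, compared with $b^{-n}/\sqrt T$ in [1]. Unlike [1], we do not give numerical values for the constants.

## 3 Minimax Rates and the Critical Mixing Order

Fix $s>0$. Let $\mathcal H(s,R)$ consist of the densities on $\mathbb R^n$ that vanish outside $[-1,1]^n$ and have Hölder norm at most $R$. This means that the derivatives of order up to $\lceil s\rceil-1$ are bounded by $R$, and that those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $R$.

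A *profile* is a non-increasing sequence $\psi(j)\in(0,1]$ that tends to zero and satisfies $\psi(j)\ge1/j$ for large $j$. Real arguments are rounded up. Let $\mathcal P(\psi)$ be the class of strictly stationary processes with $f\in\mathcal H(s,R)$ and $\phi_j\le\psi(j)$ for all $j$. Define

$$\mathcal R_T(\psi):=\inf_{\tilde f}\sup_{\mathcal P(\psi)}\mathbb E\|\tilde f-f\|_\infty,\qquad \varrho_T(a):=\Big(\frac{\log T+e^{a\sqrt{\log T}}}{T}\Big)^{s/(2s+n)},$$

where the infimum is over all estimators based on $x_1,\dots,x_T$. The iid minimax rate is $\varrho_T(0)$.

**Theorem 2** (Minimax Bounds). *Let $R$ be sufficiently large in terms of $s$ and $n$, and let $\gamma:=n/(8s+4n)$. There are $c,C>0$, depending only on $s,n,R$, such that for every profile $\psi$, every $m$ with $\psi(m)\le1/100$ and all sufficiently large $T$,*

$$c\,\varrho_T\big(c\,\psi(T)\big)\ \le\ \mathcal R_T(\psi)\ \le\ C\sqrt m\,\varrho_T\big(C\psi(T^\gamma)\big). \tag{7}$$

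*The upper bound is attained by a kernel estimator whose bandwidth depends on $s$ and $\psi$. Consequently, with*

$$a(\psi):=\limsup_{j\to\infty}\frac{\psi(j)\sqrt{\log j}}{\log\log j},$$

*the ratio $\mathcal R_T(\psi)/\varrho_T(0)$ is bounded if $a(\psi)<\sqrt\gamma/C$, and unbounded if $a(\psi)>1/c$.*

If $\psi(j^2)/\psi(j)$ is bounded away from zero, the two sides of (7) differ only in the values of the constants. For example, if $\psi(j)\asymp(\log j)^{-\alpha}$ with $0<\alpha<1/2$, the minimax risk exceeds the iid rate by the factor $\exp\big(\Theta((\log T)^{1/2-\alpha})\big)$. For $\alpha\ge1/2$ there is no loss.

Theorem 2 identifies the critical order of $\phi_j$, but not a critical value of $a(\psi)$. As is usual in minimax bounds, the least favourable processes depend on $T$.

## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 1–5 they are absolute. We write $\|\cdot\|_{L^\nu}$ for moment norms, $|\cdot|$ for the Euclidean norm and $\mathbb Eg$ for $\mathbb Eg(x_0)$. For an interval of integers $I$, put

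$$\bar g:=g-\mathbb Eg,\quad S_I(g):=\sum_{t\in I}\bar g(x_t),\quad S_l:=S_{[1,l]},\quad v_k(g):=2^{-k}\operatorname{Var}S_{2^k}(g),\quad K:=\lfloor\log_2T\rfloor.$$

We use two standard inequalities (see Ch. 14 of Davidson [3]). If $X$ is $\mathcal F_u$-measurable and $Y$ is a function of $(x_t)_{t\ge u+j}$, then

$$|\mathbb E(Y\mid\mathcal F_u)-\mathbb EY|\le\phi_j(\sup Y-\inf Y),\qquad|\operatorname{Cov}(X,Y)|\le2\sqrt{\phi_j\operatorname{Var}X\operatorname{Var}Y}. \tag{8}$$

The first lemma is a conditional form of the classical Ottaviani argument for phi-mixing sequences (compare Peligrad [12]).

**Lemma 1.** *Let $Y_t=h_t(x_t)$, $1\le t\le L$, satisfy $|Y_t|\le\eta$ and $\mathbb E|\sum_{t\in I}Y_t|\le v$ for all intervals $I$. Put $a:=100v+m\eta$ and $R_u:=\sum_{u<t\le L}Y_t$, with $R_\infty:=0$. Let $\tau_u$ be the first $t>u$ with $|R_u-R_t|>2a$, or $\infty$ if there is none. Then, for $u\ge0$,*

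$$\mathbb P(\tau_u<\infty\mid\mathcal F_u)\le1/49,\qquad\mathbb E\big(e^{|R_u|/(3a)}\mid\mathcal F_u\big)\le3.$$

*Proof.* By (8) and Markov's inequality, for every $u$,

$$\mathbb P(|R_u|>a\mid\mathcal F_u)\le\mathbb P(|R_{u+m}|>100v)+\phi_m\le1/50.$$

On the event $\{\tau_u=t\}\in\mathcal F_t$, the inequality $|R_t|\le a$ forces $|R_u|>a$. Hence $\frac{49}{50}\mathbb P(\tau_u<\infty\mid\mathcal F_u)\le\frac1{50}$.

We always have $|R_u-R_{\tau_u}|\le2a+\eta\le3a$. Restarting at successive stopping times therefore gives $\mathbb P(|R_u|>3aj\mid\mathcal F_u)\le49^{-j}$. Finally, $\sum_{j\ge1}e^j49^{1-j}\le3$. □

We record three consequences. First, for bounded $H\ge0$, the choice $Y_t=H(x_t)$ gives

$$\mathbb E\Big(\sum_{t=u+1}^{u+l}H(x_t)\Bigm|\mathcal F_u\Big)\le C\,(l\,\mathbb EH+m\sup H). \tag{9}$$

Second, let $|g|\le1$ and $\mathbb E|g|\le p\le1$. Expanding the square and using (9) with $H=|g|$ gives $\operatorname{Var}S_l(g)\le Clp(lp+m)$. So, for an absolute constant $C_0$,

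$$v_k(g)\le C_0mp\qquad\text{for }k\le k_0:=\lceil\log_2(m/p)\rceil. \tag{10}$$

Third, if $|g|\le1$ and $\max_{k\le K}v_k(g)\le V$, then

$$\|S_T(g)\|_{L^\nu}\le C\big(\sqrt{\nu TV}+\nu m\big),\qquad\nu\ge1. \tag{11}$$

To prove (11), we may take $\nu$ to be an integer with $\nu\le T$, since $|S_T(g)|\le2T$. The binary expansion of $l$ gives $\|S_l(g)\|_{L^2}\le4\sqrt{lV}$ for $l\le T$. Split $[1,T]$ into $\nu$ intervals of length at most $2T/\nu$. Lemma 1 applies to each with $a=400\sqrt{2TV/\nu}+2m$, and successive conditioning gives $\mathbb Ee^{|S_T(g)|/(3a)}\le3^\nu$. Thus $\mathbb E|S_T(g)|^\nu\le\nu!\,(9a)^\nu$, which is (11).

The next bound is linear in the mixing coefficient, which is needed to reach the correct threshold. Its proof is a stopping argument of John–Nirenberg type.

**Lemma 2.** *Let $Y_t=h_t(x_t)$, $1\le t\le L$, be centred, with $|h_t|\le H$ for a bounded function $H$, and $\|\sum_{t\in I}Y_t\|_{L^2}\le v$ for all intervals $I$. For every integer $q\ge1$,*

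$$\Big|\mathbb E\Big(\sum_{t=1}^LY_t\Bigm|\mathcal F_0\Big)\Big|\le C\,(\phi_qv+m\sup H+q\,\mathbb EH)\quad\text{a.s.}$$

*Proof.* Use the notation of Lemma 1 with $\eta=\sup H$. Let $D:=\max_{u\ge0}\|\mathbb E(R_u\mid\mathcal F_u)\|_{L^\infty}$, which is finite. Fix $u$, and put $\tau:=\tau_{u+q}$ and $W:=R_{u+q}-R_\tau$. Then $|W|\le3a$, and $W$ is a function of $(x_t)_{t>u+q}$.

Conditioning on $\mathcal F_t$ on each event $\{\tau=t\}$ gives $|\mathbb E(R_\tau\mid\mathcal F_{u+q})|\le D/49$. Since $\mathbb ER_{u+q}=0$, we also have $|\mathbb EW|\le D/49$. By (8),

$$|\mathbb E(R_{u+q}\mid\mathcal F_u)|\le6a\phi_q+2D/49.$$

The difference $R_u-R_{u+q}$ is controlled by (9). Taking the maximum over $u$, we obtain $D\le6a\phi_q+2D/49+C(q\,\mathbb EH+m\eta)$, and the claim follows. □

The classical way to bound $v_K$ is to estimate each increment $v_{k+1}-v_k$ separately (Ibragimov [9], Bradley [2]). We estimate many increments with a single use of Lemma 2, across both scales and locations. This produces the factors $j^{-1/2}$ in (2) and $\sqrt N$ below. Scales also combine in a square-summable way in the theory of absolutely regular Gaussian sequences (Ibragimov and Rozanov [10]).

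**Lemma 3.** *Let $0<p\le1$ and $1\le q\le1/p$, and let $k_0$ be as in (10). Let $g_1,\dots,g_N$ satisfy $|g_i|\le1$ and $\mathbb E|g_i|\le p$. Suppose that $0<V_0\le\dots\le V_K$, that $V_{k+1}\le\frac32V_k$, and that*

$$v_k\Big(\sum_ia_ig_i\Big)\le V_k|a|^2\qquad(a\in\mathbb R^N,\ 0\le k\le K).$$

*Let $\mathcal J$ be a set of pairs $(i,k)$ with $k_0\le k<K$ and $v_k(g_i)\le\theta^2V_k$. Then*

$$\sum_{(i,k)\in\mathcal J}\frac{|v_{k+1}(g_i)-v_k(g_i)|}{V_k}\le C\theta\Big(\sqrt N\,\Gamma_T(q)+N\sqrt{mp/V_0}\Big). \tag{12}$$

*Proof.* **Step 1: different scales are almost orthogonal.** Let $P_0,\dots,P_K$ be the spectral projections of the unitary time shift on the bands $\{\pi2^{-j-1}<|\lambda|\le\pi2^{-j}\}$ for $j<K$, and $\{|\lambda|\le\pi2^{-K}\}$ for $j=K$. The sum $S_I(h)$ is obtained from $\bar h(x_0)$ through the multiplier $D_I(\lambda):=\sum_{t\in I}e^{\mathrm it\lambda}$. On band $j$, and for $k\le K$,

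$$|D_I|\le2^{1+\min(j,k)}\ \text{ if }|I|\le2^k,\qquad|D_I|\ge2^{j+1}/\pi\ \text{ if }|I|=2^j. \tag{13}$$

Hence $2^{-k/2}\|P_jS_I(h)\|_{L^2}\le\pi2^{-|j-k|/2}\sqrt{v_j(h)}$ whenever $|I|\le2^k$.

Given an array $a=(a_{ik})$, put $h_k:=V_k^{-1/2}\sum_ia_{ik}g_i$. Then $v_j(h_k)\le(3/2)^{|j-k|}|a_{\cdot k}|^2$. For any intervals with $|I_k|\le2^k$, orthogonality of the $P_j$ and Young's convolution inequality give

$$\Big\|\sum_k2^{-k/2}S_{I_k}(h_k)\Big\|_{L^2}^2\le\pi^2\sum_j\Big(\sum_k(3/4)^{|j-k|/2}|a_{\cdot k}|\Big)^2\le C|a|^2.$$

**Step 2: one group of scales.** For $l\ge0$, let

$$\mathcal J_l:=\{(i,k)\in\mathcal J:2^l\le k-k_0+1<2^{l+1}\},\qquad q_l:=\lceil q\,2^{2^l/4}\rceil.$$

Define $Z^+_{ik}:=(2^kV_k)^{-1/2}S_{[1,2^k]}(g_i)$ and $Z^-_{ik}:=(2^kV_k)^{-1/2}S_{[1-2^k,0]}(g_i)$.

For a deterministic array $a$ supported on $\mathcal J_l$, the sum $\sum a_{ik}Z^+_{ik}$ has the form required by Lemma 2. Step 1 allows $v=C|a|$, and we may take $H=\sum|a_{ik}|(2^kV_k)^{-1/2}|\bar g_i|$. On $\mathcal J_l$ we have $q_lp\le3\cdot2^{(k-k_0)/4}$ and $2^{-k}\le2^{-(k-k_0)}p/m$. Therefore

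$$\Big|\sum_{\mathcal J_l}a_{ik}\mathbb E(Z^+_{ik}\mid\mathcal F_0)\Big|\le C\phi_{q_l}|a|+C\sqrt{mp/V_0}\sum_{\mathcal J_l}|a_{ik}|\,2^{-(k-k_0)/4}.$$

Outside one null set this holds for all rational $a$, and so for all $a$. We may therefore substitute the $\mathcal F_0$-measurable array $a_{ik}=\pm Z^-_{ik}$, with deterministic signs.

By stationarity, $\mathbb E(Z^-_{ik}Z^+_{ik})=(v_{k+1}(g_i)-v_k(g_i))/V_k$ and $\mathbb E(Z^-_{ik})^2\le\theta^2$. Choose the signs to match these increments, and take expectations. Since $|\mathcal J_l|\le N2^l$, the contribution of $\mathcal J_l$ to (12) is at most

$$C\theta\sqrt N\,2^{l/2}\phi_{q_l}+C\theta\sqrt{mp/V_0}\sum_{\mathcal J_l}2^{-(k-k_0)/4}.$$

**Step 3: summation.** The second terms sum to at most $C\theta N\sqrt{mp/V_0}$. For the first terms, only indices with $2^l\le K$ occur. The terms with $l\le2$ are bounded. For $l\ge3$, monotonicity of $\phi$ gives

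$$2^{l/2}\phi_{q_l}\le4\sum_{2^{l-3}<j\le2^{l-2}}\phi(2^jq)/\sqrt j.$$

Hence $\sum_l2^{l/2}\phi_{q_l}\le C\Gamma_T(q)$. □

**Lemma 4.** *There are absolute constants $A,C_1,C_2$ with the following properties. Let $0<p\le1$, $q\ge1$ and $\Gamma:=\Gamma_T(q)$.*

*(a) If $q\le1/p$, $|g|\le1$ and $\mathbb E|g|\le p$, then $\max_{k\le K}v_k(g)\le mp\,e^{C_1\Gamma}$.*

*(b) Let $q\le p^{-1/2}$. Suppose that $g_1,\dots,g_N$ are non-zero on pairwise disjoint sets, and that each satisfies $|g_i|\le1$, $\mathbb E|g_i|\le p$ and $\max_{k\le K}v_k(g_i)>Amp$. Then $N\le e^{C_2\Gamma}$.*

*Proof.* (a) Write $v_k=v_k(g)$ and $V_k:=\max\{(C_0+100)mp,v_0,\dots,v_k\}$. By (10), $V_k=V_0$ for $k\le k_0$.

Let $k\ge k_0$, so that $2^k\ge m$. Shifting $S_{[1,2^k]}(g)$ forward by $m$ changes it by at most $2m\sqrt p$ in $L^2$. So (8) gives

$$v_{k+1}-v_k=2^{-k}\operatorname{Cov}\big(S_{[1-2^k,0]}(g),S_{[1,2^k]}(g)\big)\le\tfrac15v_k+2\sqrt{mpv_k}\le\tfrac25V_k.$$

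Thus Lemma 3 applies with $N=\theta=1$. Since $\log(V_{k+1}/V_k)\le|v_{k+1}-v_k|/V_k$, it yields $\log(V_K/V_0)\le C\Gamma$. As $\Gamma\ge1$, this proves (a).

(b) For $|a|=1$, the function $g=\sum_ia_ig_i$ satisfies $|g|\le1$ and $\mathbb Eg^2\le p$. Hence $\mathbb E|g|\le p':=\min(\sqrt Np,\sqrt p)$. Since $q\le1/p'$, part (a) gives

$$v_k(g)\le V:=mp\sqrt N\,e^{C_1\Gamma}\qquad(k\le K).$$

Take $A>C_0$, and let $k_i$ be the first $k$ with $v_k(g_i)>Amp$. By (10), $k_i>k_0$. Apply Lemma 3 with $V_k\equiv V$, $\mathcal J=\{(i,k):k_0\le k<k_i\}$ and $\theta^2=Amp/V$. For each $i$, the increments sum to at least $(A-C_0)mp$. Therefore

$$N(A-C_0)\le C\sqrt A\,\big(N^{3/4}\,\Gamma e^{C_1\Gamma/2}+N\big),$$

with $C$ independent of $A$. Fix $A$ so large that $A-C_0\ge2C\sqrt A$. Then $N^{1/4}\le\Gamma e^{C_1\Gamma/2}$. □

*Proof of Theorem 1.* **A.** Partition $\mathbb R^n$ into the cubes $Q=b(i+[0,1)^n)$, $i\in\mathbb Z^n$, and put $Q^*:=b(i+[-1,2)^n)$. For $y\in Q$, the function $\mathcal K_y:=\mathcal K((\cdot-y)/b)$ vanishes outside $Q^*$. Only cubes with $Q^*\cap\mathcal X\ne\emptyset$ contribute, and there are at most $Cb^{-n}$ of them.

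Let $p:=\min\{1,(3b)^n\max(1,\|f\|_\infty)\}$, $q:=p^{-1/2}$ and $\Gamma:=\Gamma_T(q)$. Then $\mathbb P(x_0\in Q^*)\le p$. Since $q\ge cb^{-n/2}$, a bounded shift of the index in (2) gives $\Gamma\le C+\Gamma_T(b^{-n/2})$.

Call $Q$ *exceptional* if some measurable $g$ with $|g|\le\mathbf 1_{Q^*}$ has $\max_{k\le K}v_k(g)>Amp$, and *ordinary* otherwise. The cubes fall into $3^n$ classes, within each of which the sets $Q^*$ are disjoint. By Lemma 4(b), at most $3^ne^{C_2\Gamma}$ cubes are exceptional. Put $V_Q:=Amp$ for ordinary cubes and $V_Q:=mp\,e^{C_1\Gamma}$ for exceptional ones. By Lemma 4(a), inequality (11) holds with $V=V_Q$ for every $g$ with $|g|\le\mathbf 1_{Q^*}$.

Let $U_Q:=\sup_{y\in Q}|S_T(\mathcal K_y)|$. Approximate $y$ by the lower corners of the successive dyadic subcubes of $Q$ that contain it. At level $j$ there are at most $2^{jn}$ increments of $\mathcal K_y$, each bounded by $C2^{-j}\mathbf 1_{Q^*}$. By continuity in $y$, for $\nu\ge2n$,

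$$\|U_Q\|_{L^\nu}\le C\sum_{j\ge0}2^{jn/\nu-j}\big(\sqrt{\nu TV_Q}+\nu m\big)\le C\big(\sqrt{\nu TV_Q}+\nu m\big). \tag{14}$$

Moreover,

$$Tb^n\|\hat f_b-\mathbb E\hat f_b\|_r\le b^{n/r}\|(U_Q)_Q\|_{\ell^r}.$$

We treat the ordinary and the exceptional cubes separately. For a family of $N\ge1$ cubes, take $\nu:=2n+z+\min(r,\log N)$, so that $\nu\le C(\ell+z)$. Then

$$\big\|\,\|(U_Q)_Q\|_{\ell^r}\big\|_{L^\nu}\le eN^{1/r}\max_Q\|U_Q\|_{L^\nu}.$$

For $r\le\nu$ this is Minkowski's inequality. For $r>\nu$ it follows from $\|\cdot\|_{\ell^r}\le\|\cdot\|_{\ell^\nu}$ and $N^{1/\nu}\le e$. By (14) and Markov's inequality, outside an event of probability $e^{-\nu}\le e^{-z}/2$, the family contributes at most

$$C(Nb^n)^{1/r}\big(\sqrt{\nu TV_Q}+\nu m\big).$$

For both families $(Nb^n)^{1/r}\le C$, so the second term is at most $Cm(\ell+z)$. For the ordinary family, the first term is at most $C\sqrt{m(\ell+z)Tb^n}$. For the exceptional family, $N$ and $\nu/z$ are at most $e^{C\Gamma}$, so the first term is at most $b^{n/r}\sqrt{mzTb^ne^{C\Gamma}}$. Dividing by $Tb^n$ and adding the bias proves (3). The bound on $\hat f_b-\mathbb E\hat f_b$ did not use $\int\mathcal K=1$.

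**B.** Let $\hat f_{h,i}$ be the estimator with bandwidth $h$ and kernel $u_i\mathcal K(u)$. For a smooth 1-Lipschitz function $g$,

$$\frac d{dh}\int g\hat f_h=\frac d{dh}\,\frac1T\sum_t\int g(x_t-hu)\mathcal K(u)\,du=-\sum_{i=1}^n\int(\partial_ig)\,\hat f_{h,i}.$$

Subtract expectations and integrate over $h\in[b,1]$. All the densities involved are supported in a set of bounded diameter, so Kantorovich duality gives

$$\mathcal W(F_T,F)\le CB_1+C\|\hat f_1-\mathbb E\hat f_1\|_1+\sum_i\int_b^1\|\hat f_{h,i}-\mathbb E\hat f_{h,i}\|_1\,dh.$$

By the moment bounds in part A with $r=1$, the $L^z$ norm of each random $L^1$ norm at bandwidth $h$ is at most

$$C\sqrt{mz/T}\,\big(h^{-n/2}+\sqrt{\Lambda_{T,1}}\big)+Cmz/(Th^n).$$

Minkowski's and Markov's inequalities now give (4).

**C.** This follows from (3) with $r=1$. □

For the lower bound we construct two sign processes that are hard to distinguish, although their means are unusually far apart. We start from a truncated version of the power law urn of Hammond and Sheffield [6], and make it forget atypical stretches of its past. The influence of every past then becomes square summable, the type of condition used by Johansson and Öberg [11].

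**Lemma 5.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $0<\varepsilon\le1/8$, let $M\ge4$ be an integer, and put $L:=2^M$, $d:=c_1\varepsilon/\sqrt M$ and $\Delta:=L^{d-1}$. There are two stationary $\{-1,1\}$-valued Markov chains $(\xi_t)$ of order $L$, with laws $\mathbb Q_+$ and $\mathbb Q_-$, such that:*

*(i) for either chain, any two pasts $(\xi_t)_{t\le0}$ and any $i\ge0$, the conditional laws of $(\xi_t)_{t>i}$ are within $\varepsilon^{1+\lfloor i/L\rfloor}$ in total variation;*

*(ii) $\Delta/2\le\pm\mathbb E_\pm\xi_0\le2\Delta$;*

*(iii) the laws of $(\xi_1,\dots,\xi_{L^2/64})$ under $\mathbb Q_+$ and $\mathbb Q_-$ are within $1/2$ in total variation.*

*Proof.* **Step 1: a linear chain.** Let $\kappa=\pm1/L$ and $\alpha_j:=j^{-d}-(j+1)^{-d}$. The weights decrease and satisfy $0<\alpha_j\le dj^{-1-d}$, and $d\le1/4$. Consider the stationary sign chain with

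$$\mathbb E(\xi_t\mid\text{past})=\kappa+\sum_{j=1}^L\alpha_j\xi_{t-j}.$$

It is well defined because $\sum_{j\le L}\alpha_j=1-(L+1)^{-d}<1-1/L$. Its mean is $\mu=\kappa(L+1)^d$.

Put $G(\lambda):=1-\sum_{j\le L}\alpha_je^{\mathrm ij\lambda}$ and $J:=\lceil\pi/|\lambda|\rceil$. Bounding the terms $j<J$ trivially and the others by Abel summation gives

$$|G(\lambda)|\ge J^{-d}-\alpha_J\pi/|\lambda|\ge(1-d)J^{-d}.$$

The process $\xi_t-\mu$ is an absolutely summable moving average, with transfer function $1/G$, of the martingale differences $\xi_t-\mathbb E(\xi_t\mid\text{past})$. These are bounded by 2.

Let $I_k$ be intervals of length $2^k$, let $|a|=1$, and put

$$X:=\sum_ka_k2^{-k(1/2+d)}\sum_{t\in I_k}(\xi_t-\mu).$$

Use Parseval's identity and the upper bound in (13) on all dyadic bands $j\ge0$. The squared martingale coefficients of $X$ then sum to at most

$$C\sum_{j\ge0}2^{-j+2jd}\Big(\sum_k|a_k|2^{-k(1/2+d)+\min(j,k)}\Big)^2\le C\sum_j\Big(\sum_k|a_k|2^{-|j-k|/4}\Big)^2\le C.$$

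The Azuma–Hoeffding inequality yields

$$\mathbb P(X>u)\le e^{-cu^2},\qquad u>0. \tag{15}$$

**Step 2: regular words.** For a word $w$ of at most $L$ signs, let $y_k(w)$ be $2^{-k(1/2+d)}$ times the largest absolute sum of a suffix of $w$ of length at most $2^k$. Define the energy $\mathcal E(w):=\sum_{k=0}^My_k(w)^2$. We claim that for an absolute constant $C_3$, under the linear chain,

$$\mathbb P\big(\mathcal E(\xi_1,\dots,\xi_L)>C_3M\big)\le L^{-5}. \tag{16}$$

Count dyadic intervals backwards from the end of the word. A suffix of length at most $2^k$ is a disjoint union of dyadic intervals, with at most one of each length $2^{k-i}$, and that one is among the last $2^i$ of its length. Since $|\mu|L^{1/2-d}\le2$, it follows that

$$\sqrt{\mathcal E}\le C+\sum_{i=0}^M2^{-i/2}U_i,\qquad U_i^2:=\max\sum_{k=0}^{M-i}2^{-k(1+2d)}\Big(\sum_{t\in I_k}(\xi_t-\mu)\Big)^2.$$

Here the maximum is over at most $2^{i(M+1)}$ choices of intervals $I_k$ of length $2^k$. The relevant unit sphere has a $1/2$-net with at most $5^{M+1}$ points. By (15),

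$$\mathbb P(U_i>2u)\le(5\cdot2^i)^{M+1}e^{-cu^2}.$$

For $u=C\sqrt{(i+1)M}$ with $C$ large, this is at most $2^{-i-1}L^{-5}$. Summing over $i$ proves (16).

Call a word of length at most $L$ *regular* if all its contiguous subwords have energy at most $C_3M$. The empty word is regular, and so is every subword of a regular word. Passing to a suffix does not increase the energy. By (16) and stationarity, $L$ consecutive signs of the linear chain are therefore regular with probability at least $1-L^{-4}$.

**Step 3: the modified chain.** Let $\ell_t\le L$ be the length of the longest regular word ending at time $t-1$. Define a new transition rule by

$$\mathbb E(\xi_t\mid\text{past})=\vartheta_t:=\kappa+\sum_{j=1}^{\ell_t}\alpha_j\xi_{t-j}.$$

Let $\omega=(\omega_t)_{t\le0}$ be any past, and $w$ its longest regular suffix, of length $\ell_1$. For $t\ge1$ put

$$\iota_t(\omega):=\max_{0\le l\le\ell_1}\Big|\sum_{i=1}^l\alpha_{t+i-1}\,\omega_{1-i}\Big|.$$

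Suppose that $2^j\le t<2^{j+1}$, and split the sum into the ranges $2^{k-1}<i\le2^k$, $0\le k\le M$. On the $k$th range the weights decrease and are at most $Cd\,2^{-(1+d)\max(j,k)}$. Abel summation gives

$$2^{j/2}\iota_t(\omega)\le Cd\sum_k2^{-|j-k|/2}y_k(w).$$

By Young's inequality,

$$\sum_{t\ge1}\iota_t(\omega)^2\le Cd^2\mathcal E(w)\le CC_3c_1^2\varepsilon^2\le\varepsilon^2/4, \tag{17}$$

where the last step fixes $c_1$. In particular $|\vartheta_t|\le1/L+\varepsilon/2\le1/2$. The rule thus defines a chain of order $L$ with positive transition probabilities. Let $\mathbb Q_\pm$ be its stationary law for $\kappa=\pm1/L$.

**Step 4: proof of (i).** Append the same word $(\xi_1,\dots,\xi_{t-1})$ to two pasts $\omega,\omega'$. If $t>L$, or if this word is not regular, then $\vartheta_t=\vartheta'_t$. Otherwise the terms $j<t$ in $\vartheta_t$ and $\vartheta'_t$ coincide, and the remaining terms involve regular suffixes of $\omega$ and $\omega'$. In all cases,

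$$|\vartheta_t-\vartheta'_t|\le\iota_t(\omega)+\iota_t(\omega').$$

The Kullback–Leibler divergence between signs with means $\vartheta,\vartheta'\in[-\frac12,\frac12]$ is at most $2(\vartheta-\vartheta')^2$. By the chain rule and (17), the divergence between the two laws of the entire future is at most $2\varepsilon^2$. Pinsker's inequality gives (i) for $i=0$.

Consequently, the kernel from one block of $L$ signs to the next contracts total variation by the factor $\varepsilon$. So does the kernel from a block to its entire future. Composing these kernels gives (i) for all $i$.

**Step 5: proof of (ii) and (iii).** Start the linear and the modified chain from a common past, drawn from the stationary law of the linear chain. Their rules agree whenever the last $L$ signs are regular. They can therefore be coupled to agree up to time $L^2+1$, except with probability $(L^2+1)L^{-4}\le2L^{-2}$. By (i), at that time the modified chain is within $8^{-L}$ of stationarity. Hence

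$$|\mathbb E_\pm\xi_0-\mu|\le4L^{-2}+2\cdot8^{-L}\le1/(2L).$$

Since $\mu=\pm(L+1)^d/L$, this gives (ii).

Finally, start the two modified chains from one fixed past. Along any common path their conditional means differ by $2/L$. Over $L^2/64$ steps the divergence is at most $1/8$, so the total variation distance is at most $1/4$. By (i), passing to the two stationary laws adds at most $2\varepsilon\le1/4$. □

*Proof of Theorem 2.* **Upper bound.** Take a kernel satisfying Assumption 1(ii) whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish, so that $B_\infty\le Cb^s$. If $b^{-n/2}\ge T^\gamma$, then (2) gives

$$\Lambda_{T,b}\le C\exp\big(C_4\psi(T^\gamma)\sqrt{\log T}\big),$$

with $C_4$ depending only on $s,n,R$. Choose $b$ by $b^s=\varrho_T(C_4\psi(T^\gamma))$. Then $b=T^{-1/(2s+n)+o(1)}$, so $b^{-n/2}\ge T^\gamma$ for large $T$. Integrating (3) with $r=\infty$ over $z$ gives

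$$\mathbb E\|\hat f_b-f\|_\infty\le C(\sqrt m\,b^s+mb^{2s})\le C\sqrt m\,b^s$$

for large $T$, uniformly over $\mathcal P(\psi)$.

**Lower bound.** Fix a smooth density $f_0$ supported in $[-1,1]^n$ and equal to a constant $c_0>0$ near the origin. Take $R$ large enough that $f_0\in\mathcal H(s,R/2)$. Fix a smooth function $\chi$ supported in $[0,1]^n$ with $\int\chi=0$ and $\|\chi\|_\infty=1$.

The class $\mathcal P(\psi)$ contains all iid processes with $f\in\mathcal H(s,R)$. So $\mathcal R_T(\psi)\ge c(\log T/T)^{s/(2s+n)}$ by the classical bound (see Stone [15]). That bound follows from Fano's inequality for the densities $f_0+ch^s\chi((\cdot-y_i)/h)$, with of order $h^{-n}$ disjoint bumps and $h=(\log T/T)^{1/(2s+n)}$. It remains to show that

$$\mathcal R_T(\psi)\ge c\,\Big(e^{c\psi(T)\sqrt{\log T}}/T\Big)^{s/(2s+n)}. \tag{18}$$

*Parameters.* Let $T$ be so large that $\varepsilon:=\psi(T)\le1/8$. For each $M\ge4$, take $L,d,\Delta$ from Lemma 5, and put $h:=(C_5\Delta)^{1/s}$ and $p:=c_0h^n$. The constant $C_5$ is fixed below. Choose the least $M\ge4$ with $Tp\le L^2/256$.

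The number $\Delta=2^{-M+c_1\varepsilon\sqrt M}$ lies between $L^{-1}$ and $L^{-3/4}$, and it changes by a bounded factor when $M$ increases by one. For large $T$ we therefore have $Tp\asymp L^2$ and $M\asymp\log T$, and $h$ is small. Since $L=L^d/\Delta$,

$$\Delta\asymp(L^{2d}/T)^{s/(2s+n)},\qquad L^{2d}=4^{c_1\varepsilon\sqrt M}\ge e^{c\psi(T)\sqrt{\log T}}. \tag{19}$$

*The two processes.* Let $(\zeta_t)_{t\in\mathbb Z}$ be iid Bernoulli$(p)$ variables, independent of $\xi\sim\mathbb Q_\pm$. Number the times with $\zeta_t=1$ in increasing order, giving the number 1 to the first positive one. Given $\zeta$ and $\xi$, draw the $x_t$ independently as follows.

- If $\zeta_t=0$, draw $x_t$ from $f_0$ conditioned on the complement of $[0,h]^n$.
- At the time numbered $i$, draw $x_t$ from the density $h^{-n}(1+\xi_i\chi(\cdot/h))$ on $[0,h]^n$.

The process is strictly stationary, since a time shift only renumbers the stationary sequence $\xi$ by an amount independent of it. Its marginal density is

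$$f_\pm=f_0+c_0(\mathbb E_\pm\xi_0)\,\chi(\cdot/h).$$

By Lemma 5(ii), the perturbation has Hölder norm at most $C\Delta h^{-s}=C/C_5$. Fix $C_5$ so that this is at most $R/2$. Then $f_\pm\in\mathcal H(s,R)$ and $\|f_+-f_-\|_\infty\ge c_0\Delta$.

*Mixing.* Let $N_j:=\zeta_1+\dots+\zeta_{j-1}$. The sequence $(x_t)_{t\ge j}$ is generated by a fixed rule from $(\zeta_t)_{t\ge j}$, $(\xi_i)_{i>N_j}$ and independent noise. Condition on $(x_t,\zeta_t)_{t\le0}$, $(\xi_i)_{i\le0}$ and $N_j$. Lemma 5(i) then gives

$$\phi_j\le\mathbb E\,\varepsilon^{1+\lfloor N_j/L\rfloor}\le\min\big\{\varepsilon,\ \mathbb Ee^{-N_j/L}\big\}\le\min\big\{\varepsilon,\ e^{-(j-1)p/(2L)}\big\}.$$

For $j\le T$ this is at most $\psi(T)\le\psi(j)$. For $j>T$, we use $p/L\asymp L/T$ and $L\ge T^{c'}$ for some $c'\in(0,1)$. For large $T$ they give $\phi_j\le\exp(-cj^{c'})\le1/j\le\psi(j)$. Both processes thus belong to $\mathcal P(\psi)$.

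*Testing.* By Markov's inequality, $\zeta_1+\dots+\zeta_T\le L^2/64$ with probability at least $3/4$. On this event the sample involves only the signs $\xi_1,\dots,\xi_{L^2/64}$. By Lemma 5(iii), the two laws of $(x_1,\dots,x_T)$ are within $3/4$ in total variation. Every estimator $\tilde f$ therefore satisfies

$$\mathbb E_+\|\tilde f-f_+\|_\infty+\mathbb E_-\|\tilde f-f_-\|_\infty\ge\tfrac14\|f_+-f_-\|_\infty\ge c_0\Delta/4.$$

Together with (19), this proves (18), and hence (7).

**The threshold.** If $a(\psi)<\sqrt\gamma/C$, then $C\psi(T^\gamma)\sqrt{\log T}\le\log\log T$ for large $T$. The upper bound in (7) is then $O(\varrho_T(0))$. If $a(\psi)>1/c$, then $e^{c\psi(T)\sqrt{\log T}}\ge(\log T)^{1+\delta}$ for some $\delta>0$ and infinitely many $T$. The lower bound in (7) then shows that $\mathcal R_T(\psi)/\varrho_T(0)$ is unbounded. □

## References

[1] Arvanitis, S., 2022, Concentration inequalities for kernel density estimators under uniform mixing, Working Paper 05-2022, Department of Economics, Athens University of Economics and Business.

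[2] Bradley, R.C., 1981, A sufficient condition for linear growth of variances in a stationary random sequence, *Proceedings of the American Mathematical Society*, 83, 586–589.

[3] Davidson, J., 1994, *Stochastic Limit Theory*, Oxford University Press.

[4] Dedecker, J., Merlevède, F., Peligrad, M. and Utev, S., 2009, Moderate deviations for stationary sequences of bounded random variables, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45, 453–476.

[5] Giné, E. and Guillou, A., 2002, Rates of strong uniform consistency for multivariate kernel density estimators, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38, 907–921.

[6] Hammond, A. and Sheffield, S., 2013, Power law Pólya's urn and fractional Brownian motion, *Probability Theory and Related Fields*, 157, 691–719.

[7] Hang, H., Steinwart, I., Feng, Y. and Suykens, J.A.K., 2018, Kernel density estimation for dynamical systems, *Journal of Machine Learning Research*, 19, 1–49.

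[8] Hansen, B.E., 2008, Uniform convergence rates for kernel estimation with dependent data, *Econometric Theory*, 24, 726–748.

[9] Ibragimov, I.A., 1975, A remark on the central limit theorem for dependent random variables, *Teoriya Veroyatnostei i ee Primeneniya*, 20, 134–140.

[10] Ibragimov, I.A. and Rozanov, Y.A., 1978, *Gaussian Random Processes*, Springer.

[11] Johansson, A. and Öberg, A., 2003, Square summability of variations of g-functions and uniqueness of g-measures, *Mathematical Research Letters*, 10, 587–601.

[12] Peligrad, M., 1985, An invariance principle for φ-mixing sequences, *Annals of Probability*, 13, 1304–1313.

[13] Peligrad, M., 1992, Properties of uniform consistency of the kernel estimators of density and regression functions under dependence assumptions, *Stochastics and Stochastics Reports*, 40, 147–168.

[14] Samson, P.-M., 2000, Concentration of measure inequalities for Markov chains and Φ-mixing processes, *Annals of Probability*, 28, 416–461.

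[15] Stone, C.J., 1983, Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in *Recent Advances in Statistics*, Academic Press, 393–406.

[16] Vogel, S. and Schettler, A., 2013, A uniform concentration-of-measure inequality for multivariate kernel density estimators, preprint, Technische Universität Ilmenau.

[17] Zhao, Y. and Lin, Z., 2013, Limit theorems for kernel density estimators under dependent samples, arXiv:1305.5882.
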